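\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_{*}}

\begin{document}
\begin{frontmatter}

\title{Multi-period Mean-Expectile Portfolio Optimization over Wasserstein Balls: Exact Duality, Linear Programs and the Role of the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean--expectile criterion is convex in the portfolio but not concave in the return distribution. Dualizing a target-return constraint inside the ambiguity set with a constant multiplier can therefore leave a gap. We close this gap by letting the multiplier be a hinge function of the index in a variational representation of the expectile. For every finite Wasserstein order, every ground norm and every closed convex support, the per-period worst-case value of a portfolio that can meet the target is then the infimum of a one-parameter family of convex functions.

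Yadav and Mehra (2026) treated long-only portfolios with order one, the $\ell_1$ ground norm and unrestricted support, using four bilinear programs searched over a grid. In that setting we eliminate the parameter: with $n$ assets, each period is solved exactly by $n+1$ linear programs, and at least $n$ convex pieces can be necessary. For polyhedral supports with the same order and norm, exact solution is NP-hard, even with one observation and an inactive target. We give an additive approximation scheme by linear programs for that case. It applies when the sample mean is required to meet the target, and to the full long-only model when the support is closed upwards.
\end{abstract}

\begin{keyword}
Portfolio optimization \sep Expectile \sep Distributionally robust optimization \sep Wasserstein metric \sep Computational complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

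Since \citet{markowitz}, portfolio selection has been posed as a compromise between expected return and a measure of risk. Expectiles are a natural choice for the second term, being both coherent and elicitable at levels above one half \citep{bellini,ziegel}. Both terms depend on a return distribution that has to be estimated. Wasserstein distributionally robust optimization guards against the estimation error by evaluating a portfolio at the least favorable distribution near the sample.

Worst-case expectations over Wasserstein balls have a general duality theory \citep{esfahani,blanchetmurthy,gao}. For risk measures of linear portfolios with unrestricted support, explicit reductions are given by \citet{wozabal}, \citet{wu} and \citet{liu}. The worst-case expectile of a scalar loss is computed by \citet{hu}, and robust shortfall risk, which includes the expectile, is studied by \citet{guo}. For polyhedral supports, \citet{hsieh} give certified linear approximations of robust expected utility.

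A second line of work fixes the portfolio mean inside the ball and then optimizes over that mean. \citet{blanchet} use this device for the variance, and \citet{chen} reduce a mean absolute deviation model of this type to two linear programs. The work closest to ours is that of \citet{ym}, who carry a multi-period mean--CVaR model over to the expectile. Their Theorem~1 identifies the worst-case expectile as the root of a robust expectation. Their Theorem~2 expresses the long-only model through four programs that are bilinear in the portfolio and a scalar multiplier. The multiplier is located by a grid search with local refinement, without an optimality guarantee.

That reformulation is specific to order one, the $\ell_1$ ground norm and support $\R^n$. It rests on the fact that the adversary then chooses the lowest admissible mean return. With a higher order or a restricted support, the adversary may give up mean loss in exchange for a heavier tail, and the intermediate maximization can no longer be settled at an endpoint. Restricted supports arise naturally, since simple returns cannot fall below $-1$.

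\paragraph{Contributions}
\begin{enumerate}
\item We prove an envelope theorem for the whole mean--expectile objective together with its target constraint (Theorem~\ref{thm:envelope}). It holds on any convex ambiguity set with bounded first moments that contains a distribution strictly exceeding the target.
\item We obtain an exact reformulation with one scalar multiplier per period for all finite orders, ground norms and closed convex supports, without a strict feasibility assumption (Theorem~\ref{thm:main}). For a fixed multiplier the objective is convex; it involves a supremum over a second scalar.
\item In the setting of \citet{ym} we replace the bilinear programs by $n+1$ linear programs with no parameter (Theorem~\ref{thm:lp}). This solves their model in polynomial time and corrects the treatment of feasibility in their Theorem~2 (Remark~\ref{rem:source}).
\item For order one, the $\ell_1$ norm and polyhedral supports, we give an additive approximation scheme on polytopes of regular portfolios, in the sense of Definition~\ref{def:regular} (Proposition~\ref{prop:approx}). Exact solution of the same problem is NP-hard for two separate reasons, one for each scalar (Proposition~\ref{prop:hard}).
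\end{enumerate}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:reform} reformulates it. Section~\ref{sec:structure} shows the limits of further simplification, and Section~\ref{sec:concl} concludes. Proofs are collected in \ref{app}.

\section{Model construction}\label{sec:model}

\subsection{Notation and definitions}

Fix $\tau\in(\frac12,1)$ and $\lambda\in(0,1)$, and put
\[
a=1-\lambda,\qquad b=\frac{\tau}{1-\tau},\qquad \kappa=b-1,\qquad \psi(y)=\max\{y,by\}=y+\kappa y^+ .
\]
The unit vectors of $\R^n$ are $\mathbf e_1,\dots,\mathbf e_n$, and the simplex $\Delta$ is their convex hull.

\begin{definition}[Mean--expectile criterion]
For $Y$ integrable under $F$, the expectile $e^F_\tau(Y)$ is the unique root $q$ of $\E_F\psi(Y-q)=0$. We write
\[
R^F(Y)=a\,\E_FY+\lambda\,e^F_\tau(Y).
\]
\end{definition}

The map $q\mapsto\E_F\psi(Y-q)$ decreases with slopes between $-b$ and $-1$. The functional $R^F$ is monotone, positively homogeneous and cash invariant.

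\subsection{Wasserstein ambiguity sets}

Let the support $\Xi\subseteq\R^n$ be closed and convex. Let $\hat\xi_1,\dots,\hat\xi_N\in\Xi$ be observed returns, with empirical law $\hat F$ and mean $\hat\mu$. For an order $p\in[1,\infty)$, a ground norm $\norm{\cdot}$ with dual $\dnorm{\cdot}$ and a radius $\rho>0$, set
\[
\cP=\{F\text{ on }\Xi:\ W_p(F,\hat F)\le\rho\}.
\]
Thus $F\in\cP$ when some coupling $(\xi,\hat\xi)$ of $F$ and $\hat F$ has cost $\E\norm{\xi-\hat\xi}^p\le\rho^p$. The set $\cP$ is convex. For every $1$-Lipschitz function $\varphi$ on $\R$,
\begin{equation}\label{eq:lip}
\bigl|\E_F\varphi(\xi^\top x)-\E_{\hat F}\varphi(\xi^\top x)\bigr|\le\rho\dnorm{x},\qquad F\in\cP.
\end{equation}

\subsection{The multi-period distributionally robust mean-expectile model}

For a portfolio $x$ and a target return $r$, the per-period value is
\begin{equation}\label{eq:V}
V(x)=\sup_{\beta\ge r}\ \sup\bigl\{R^F(-\xi^\top x):\ F\in\cP,\ \E_F\xi^\top x=\beta\bigr\}.
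\end{equation}
Recall that $d$ is a recession direction of $\Xi$ if $\Xi+sd\subseteq\Xi$ for all $s\ge0$.

\begin{definition}[Admissible and regular portfolios]\label{def:regular}
A portfolio $x$ is \emph{admissible} if $\E_F\xi^\top x\ge r$ for some $F\in\cP$. The set of admissible portfolios is $\mathcal A$. A portfolio is \emph{regular} if $\hat\mu^\top x\ge r$, or if $p=1$ and $(\hat\mu+\rho d)^\top x\ge r$ for a recession direction $d$ with $\norm d\le1$.
\end{definition}

Regular portfolios are admissible, as $\hat F$ or its translate by $\rho d$ shows. Suppose that $p=1$, the ground norm is $\ell_1$ and $\Xi+\R^n_+\subseteq\Xi$, as holds for $\R^n$ and for $[-1,\infty)^n$. Then \eqref{eq:lip} gives
\begin{equation}\label{eq:union}
\Delta\cap\mathcal A=\bigcup_{j=1}^n\{x\in\Delta:\ (\hat\mu+\rho\mathbf e_j)^\top x\ge r\},
\end{equation}
so every admissible long-only portfolio is regular.

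All data may depend on the period $t$. Given portfolio sets $\cX_t\subseteq\R^n$ that meet $\mathcal A_t$, the model is
\begin{equation}\label{eq:model}
V^\star=\inf\Bigl\{\sum_{t=1}^TV_t(x_t):\ x_t\in\cX_t\cap\mathcal A_t,\ t=1,\dots,T\Bigr\}.
\end{equation}
\citet{ym} take $p=1$, the $\ell_1$ norm and $\cX_t=\Delta$, and their dual constraints are those of $\Xi=\R^n$. Their Cases~A and~B together make up \eqref{eq:union}. The periods separate, and we drop $t$ where possible.

\section{Equivalent reformulation and solution design}\label{sec:reform}

\subsection{A variational characterization of the expectile}

For $u\in[1/b,1]$ define
\[
\Phi^F_u(Y)=\inf_{z\in\R}\{z+u\,\E_F\psi(Y-z)\}.
\]
This is an optimized certainty equivalent in the sense of \citet{bental}. The following lemma is a form of the known Kusuoka representation of the expectile \citep{delbaen,bellini,drapeau}.

\begin{lemma}[Variational representation]\label{lem:var}
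The map $u\mapsto\Phi^F_u(Y)$ is concave, and
\[
\E_FY\le\Phi^F_u(Y)\le e^F_\tau(Y)\le\E_FY+\kappa\,\E_F|Y|.
\]
Moreover, $\Phi^F_u(Y)=e^F_\tau(Y)$ for some $u\in(1/b,1)$.
\end{lemma}

\subsection{The mean--expectile envelope theorem}

In terms of the shortfall $Y=r-\xi^\top x$, the target constraint is $\E_FY\le0$. We attach to it the multiplier $(a+\nu u)^+$, which varies with $u$ but is determined by a single scalar $\nu$. Since $a-(a+\nu u)^+=\min\{a,-\nu u\}$, the penalized criterion is
\begin{equation}\label{eq:Rnu}
R^F_\nu(Y)=\sup_{1/b<u<1}R^F_{\nu,u}(Y),\qquad
R^F_{\nu,u}(Y)=\min\{a,-\nu u\}\,\E_FY+\lambda\Phi^F_u(Y).
\end{equation}
For $\nu\le-ab$ the penalty vanishes and $R_\nu=R$.

\begin{theorem}[Mean--expectile envelope]\label{thm:envelope}
Let $\mathcal M$ be any convex set of probability measures with $\sup_{F\in\mathcal M}\E_F|Y|<\infty$, and suppose that $\E_FY<0$ for some $F\in\mathcal M$. Then
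\[
\sup\{R^F(Y):\ F\in\mathcal M,\ \E_FY\le0\}=\min_{\nu\in\R}\ \sup_{F\in\mathcal M}R^F_\nu(Y).
\]
\end{theorem}

The scalar $\nu$ comes from the slice $\E_FY=0$, on which the level sets of the criterion are cut out by inequalities linear in $F$. The worst case need not lie on that slice. The proof shows that the slice nevertheless controls every index $u$ with $a+\nu u\ge0$, and that for all other indices the target constraint can be dropped.

\subsection{Equivalent reformulation}

For given $\nu$ and $u$, put $u^{(1)}=u$, $u^{(2)}=bu$ and
\[
\alpha_k=\min\{a,-\nu u\}+\lambda u^{(k)},\qquad \beta_k=\lambda(1-u^{(k)}),\qquad k=1,2.
\]
Define
\begin{equation}\label{eq:Lambda}
\Lambda(x;\nu,u)=\inf_{z\in\R,\,\gamma\ge0}\Bigl\{\gamma\rho^p+\frac1N\sum_{i=1}^N\max_{k=1,2}\sup_{\xi\in\Xi}\bigl[\alpha_k(r-\xi^\top x)+\beta_kz-\gamma\norm{\xi-\hat\xi_i}^p\bigr]\Bigr\}
\end{equation}
and
\[
V_\nu(x)=-r+\sup_{1/b<u<1}\Lambda(x;\nu,u).
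\]

\begin{theorem}[Equivalent reformulation]\label{thm:main}
Let $p\in[1,\infty)$ and $\rho>0$, let the ground norm be arbitrary, and let $\Xi$ be closed and convex.
\begin{enumerate}
\item[(i)] Each $V_\nu$ is a finite convex function on $\R^n$.
\item[(ii)] Every admissible portfolio satisfies $V(x)=\inf_{\nu\in\R}V_\nu(x)$. Consequently
\[
V^\star=\sum_{t=1}^T\ \inf_{\nu\in\R}\ \inf_{x\in\cX_t\cap\mathcal A_t}V_{t,\nu}(x).
\]
\item[(iii)] If $x$ is regular, then $V(x)=V_\nu(x)$ for some $\nu\in[-ab,\lambda b]$.
\end{enumerate}
\end{theorem}

The interval in (iii) has length $b$ and does not depend on the sample, radius, order, norm or support. The identity in (ii) holds portfolio by portfolio, so it remains valid with short sales or turnover limits. The admissible set itself need not be convex, as \eqref{eq:union} indicates.

\subsection{Linear programs for unrestricted support}

For $p=1$ and $\Xi=\R^n$ both scalars disappear. Put $H(x,q)=N^{-1}\sum_i(-\hat\xi_i^\top x-q)^+$ and
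\begin{align*}
V_A(x)&=a(\rho\dnorm x-\hat\mu^\top x)+\lambda\min\bigl\{q:\ q\ge-\hat\mu^\top x+b\rho\dnorm x+\kappa H(x,q)\bigr\},\\
V_B(x)&=-ar+\lambda\min\bigl\{q:\ q\ge-r+\tfrac\kappa2(\rho\dnorm x+\hat\mu^\top x-r)+\kappa H(x,q)\bigr\}.
\end{align*}
The fixed point in $V_A$ appears in the proof of Proposition~1 of \citet{ym}. The constants $b$ and $\kappa/2$ are the Wasserstein--Lipschitz constants of the expectile found by \citet{delbaen}, with free and with fixed mean respectively.

\begin{theorem}[Elimination of the multiplier]\label{thm:lp}
Let $p=1$ and $\Xi=\R^n$, with any ground norm. The functions $V_A$ and $V_B$ are convex, and $V=\min\{V_A,V_B\}$ on $\mathcal A$.

Suppose further that $\cX$ is a polytope on which $\dnorm x=\max_{1\le j\le M}d_j^\top x$. Then $\min_{\cX\cap\mathcal A}V$ is the least of the optimal values of the $M+1$ linear programs
\begin{align*}
\textup{(A)}\qquad&\min\ a(\rho w-\hat\mu^\top x)+\lambda q\\
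&\ \text{s.t. } q\ge-\hat\mu^\top x+b\rho w+\frac\kappa N\sum_is_i,\qquad \hat\mu^\top x\ge r,\\
\textup{(B$_j$)}\qquad&\min\ -ar+\lambda q\\
&\ \text{s.t. } q\ge-r+\frac\kappa2(\rho w+\hat\mu^\top x-r)+\frac\kappa N\sum_is_i,\qquad(\hat\mu+\rho d_j)^\top x\ge r,
\end{align*}
each with the further constraints $x\in\cX$, $w\ge d_l^\top x$ for all $l$, and $s_i\ge0$, $s_i\ge-\hat\xi_i^\top x-q$ for all $i$. A program attaining the least value yields an optimal portfolio.
\end{theorem}

On the simplex this gives $n+1$ programs for the $\ell_1$ ground norm and two for the $\ell_\infty$ ground norm, each with $O(N+n)$ constraints. The first count is optimal to within one among descriptions of the epigraph as a union of convex sets. Indeed, if all assets have sample mean $r-\rho$, then \eqref{eq:union} consists of the $n$ vertices of $\Delta$.

\begin{remark}[Admissibility in the earlier reformulation]\label{rem:source}
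The Case~B programs of \citet{ym} impose $\hat\mu^\top x+\rho w\ge r$ with only $w\ge\norm x_\infty$. Increasing $w$ lets in inadmissible portfolios, and this can lower the optimal value. Take $\rho=1$, $r=2$ and the two observations $(0,3\pm Z)$. The portfolio $(1,0)$ is inadmissible. Yet it is feasible in their program EX-B1 with $a_{t,1}=-\kappa/2$, $w=2$ and $q=s_i=0$, at the negative value $-2a$. An admissible portfolio has $x_2\ge\frac12$. Translating $\hat F$ by a unit vector at its largest weight gives $V(x)\ge-4+\lambda(2\tau-1)Z/2$, which is positive for large $Z$. The separate programs (B$_j$) avoid this discrepancy.
\end{remark}

\subsection{Solution design and computational complexity}

For other supports and orders, Theorem~\ref{thm:main}(iii) permits a discretization with a guarantee. For an integer $J\ge1$ let
\[
\nu_l=-ab+\frac{lb}{J}\quad(0\le l\le J),\qquad u_j=\frac1b+\frac{j}{2J}\Bigl(1-\frac1b\Bigr)\quad(1\le j\le2J-1),
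\]
and set $\widetilde V(x)=-r+\min_l\max_j\Lambda(x;\nu_l,u_j)$.

\begin{proposition}[Certified approximation]\label{prop:approx}
In the setting of Theorem~\ref{thm:main}, let $\cX$ be a nonempty bounded set of regular portfolios and let $D=\sup_{x\in\cX}\{N^{-1}\sum_i|r-\hat\xi_i^\top x|+\rho\dnorm x\}$. Then
\[
-\frac{3bD}{2J}\le\widetilde V(x)-V(x)\le\frac{bD}{2J},\qquad x\in\cX.
\]
In particular, every minimizer of $\widetilde V$ over $\cX$ is within $2bD/J$ of optimal for $V$.
\end{proposition}

Suppose now that $p=1$, the ground norm is $\ell_1$ and $\Xi=\{\xi:C\xi\le\mathbf c\}$. By Corollary~5.1 of \citet{esfahani}, which dualizes the suprema in \eqref{eq:Lambda}, $\Lambda(x;\nu,u)$ is the minimum of $\gamma\rho+N^{-1}\sum_is_i$ over $z,\gamma,s_i$ and $\omega_{ik}\ge0$, subject to
\[
s_i\ge\alpha_k(r-\hat\xi_i^\top x)+\beta_kz+\omega_{ik}^\top(\mathbf c-C\hat\xi_i),\qquad
\norm{C^\top\omega_{ik}+\alpha_kx}_\infty\le\gamma
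\]
for all $i$ and $k$. These constraints are jointly polyhedral in $x$ and the auxiliary variables. On a polytope of regular portfolios, $\widetilde V$ is therefore minimized by $J+1$ linear programs, each containing $2J-1$ such blocks. For rational data, error $\eta D$ is reached in time polynomial in the input size and $b/\eta$. If $\Xi+\R^n_+\subseteq\Xi$, then by \eqref{eq:union} the full long-only model needs $n(J+1)$ programs per period.

\section{Structural properties}\label{sec:structure}

The first result explains why the multiplier in \eqref{eq:Rnu} varies with $u$, and why a finite list of convex programs does not suffice in general.

\begin{proposition}[Duality gap and nonconvexity]\label{prop:gap}
Let $N=p=1$, $\hat\xi_1=0$ and $r=0$, with the $\ell_1$ ground norm.
\begin{enumerate}
\item[(i)] If $n=1$, $\Xi=\R$ and $\rho=1$, then for every constant $\theta$,
\[
\sup_{F\in\cP}\{R^F(-\xi)+\theta\,\E_F\xi\}\ge\frac\lambda2\Bigl(b-\frac1b\Bigr)>\frac{\lambda\kappa}2=V(1).
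\]
\item[(ii)] If $\Xi=[0,1]\times[-1,0]\times\{0\}^{n-2}$ and $\rho=2$, then for $x_1,x_2>0$,
\begin{equation}\label{eq:box}
V(x)=\frac{\lambda\kappa\,x_1x_2}{bx_1+x_2}.
\end{equation}
For $n=2$ this function is strictly concave on the relative interior of $\Delta$, so its epigraph is not a finite union of convex sets.
\end{enumerate}
\end{proposition}

The second result shows that, unless $\mathrm P=\mathrm{NP}$, the approximation scheme above cannot be replaced by an exact polynomial-time algorithm. Its proof adapts the lifting with geometrically growing weights that \citet{matsui} introduced for linear multiplicative programming.

\begin{proposition}[Hardness under support constraints]\label{prop:hard}
Fix any rational $\tau\in(\frac12,1)$ and $\lambda\in(0,1)$. Let $T=N=p=1$, with the $\ell_1$ ground norm, rational data, a rational threshold $\bar v$, and polytopes given by inequalities.
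\begin{enumerate}
\item[(i)] Deciding whether $V^\star\ge\bar v$ is NP-hard when $\cX=\Delta$ and $\Xi$ is a polytope, even if $\xi^\top x\ge r$ on $\Xi\times\Delta$.
\item[(ii)] Deciding whether $V^\star\le\bar v$ is NP-hard when $\Xi$ is the box of Proposition~\ref{prop:gap}(ii) and $\cX\subseteq\Delta$ is a polytope on which $\hat\mu^\top x\ge r$.
\end{enumerate}
\end{proposition}

In (ii) the inner problem is explicit and the difficulty lies in the minimization over $\nu$. In (i) the target is inactive and the difficulty lies in the supremum over $u$. The mean--CVaR version of (i) is a linear program \citep{esfahani}. So are the versions with the mean alone and, by Theorem~1 of \citet{ym}, with the expectile alone. The hardness is caused by mixing the last two.

\section{Conclusions}\label{sec:concl}

A hinge-shaped multiplier removes the target constraint from the robust mean--expectile problem without a duality gap. This gives one reformulation for all finite Wasserstein orders, ground norms and closed convex supports. For order one and the $\ell_1$ norm, the support determines the complexity of the long-only model. Unrestricted support leads to $n+1$ linear programs per period, while polyhedral support makes exact solution NP-hard.

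The algorithmic guarantee for restricted supports covers regular portfolios only, and we have not run numerical experiments. The exact complexity of the long-only model on $[-1,\infty)^n$ remains open.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of results in Section~\ref{sec:reform}}

\subsubsection{Proof of Lemma~\ref{lem:var}}
\begin{proof}
Write $m=\E Y$ and $e=e_\tau(Y)$. As an infimum of affine functions, $\Phi_u$ is concave in $u$. Since $u\psi(y)\ge y$, we have $\Phi_u\ge m$, and the choice $z=e$ gives $\Phi_u\le e$. Further,
\[
e-m=\kappa\E(Y-e)^+\le\kappa\E(Y-m)^+=\tfrac\kappa2\E|Y-m|\le\kappa\E|Y|.
\]
If $Y$ is constant, every $u$ gives equality. Otherwise $s=\mathbb P(Y>e)\in(0,1)$. By convexity,
\[
\psi(Y-z)\ge\psi(Y-e)+(1+\kappa\mathbf 1_{\{Y>e\}})(e-z).
\]
Taking expectations gives $\Phi_u\ge e$ at $u=1/(1+\kappa s)\in(1/b,1)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:envelope}}
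\begin{proof}
Write $m(F)=\E_FY$, let $v$ be the constrained supremum, and put
\[
G_{v'}(F)=\lambda\,\E_F\psi(Y-v'/\lambda),\qquad G=G_v.
\]
The maps $m$ and $G_{v'}$ are bounded and affine in $F$. Steps (a)--(c) use only that some $F\in\mathcal M$ has $m(F)\le0$, so that $v$ is finite.

\emph{(a) Weak duality.} If $m(F)\le0$, then $\min\{a,-\nu u\}m(F)\ge am(F)$, so $R^F_\nu\ge R^F$ by Lemma~\ref{lem:var}. Hence $\sup_FR^F_\nu\ge v$ for every $\nu$.

\emph{(b) A certificate.} We claim that
\begin{equation}\label{eq:cert}
v'\ge v\ \text{ and }\ G_{v'}\le\nu m\text{ on }\mathcal M\quad\Longrightarrow\quad\sup_{F\in\mathcal M}R^F_\nu\le v'.
\end{equation}
Fix $F$ and $u$. The choice $z=v'/\lambda$ gives $\lambda\Phi_u\le v'+uG_{v'}$, and hence
\begin{equation}\label{eq:key}
am+\lambda\Phi_u\le v'+(a+\nu u)m.
\end{equation}
If $a+\nu u\ge0$, this says $R_{\nu,u}\le v'$. If $a+\nu u<0$, then $R_{\nu,u}=am+\lambda\Phi_u$. For $m\ge0$ this is at most $v'$ by \eqref{eq:key}. For $m<0$ the law $F$ is feasible, so $R_{\nu,u}\le R^F\le v$. This proves \eqref{eq:cert}.

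\emph{(c) Construction of the multiplier.} If $m(F)=0$, then $\lambda e^F_\tau(Y)=R^F\le v$, and so
\begin{equation}\label{eq:slice}
m(F)=0\quad\Longrightarrow\quad G(F)\le0.
\end{equation}
If $m(F)<0<m(F')$, applying \eqref{eq:slice} to the mixture of $F$ and $F'$ with mean zero gives
\begin{equation}\label{eq:slopes}
\frac{G(F')}{m(F')}\le\frac{G(F)}{m(F)}.
\end{equation}
If no law has positive mean, then $\nu=-ab$ gives $\sup_FR^F_\nu=v$. Otherwise let
\[
\nu^\star=\sup\{G(F')/m(F'):\ F'\in\mathcal M,\ m(F')>0\}.
\]
Whenever $\nu^\star<\infty$, its definition, \eqref{eq:slice} and \eqref{eq:slopes} give $G\le\nu^\star m$ on all of $\mathcal M$. Then $\sup_FR^F_{\nu^\star}=v$ by (a) and (b).

Under the hypothesis of the theorem, \eqref{eq:slopes} shows that $\nu^\star<\infty$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
We use two standard results. First, for continuous $h$ of at most linear growth,
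\[
\sup_{F\in\cP}\E_Fh(\xi)=\inf_{\gamma\ge0}\Bigl\{\gamma\rho^p+\frac1N\sum_i\sup_{\xi\in\Xi}\bigl[h(\xi)-\gamma\norm{\xi-\hat\xi_i}^p\bigr]\Bigr\}
\]
\citep{blanchetmurthy,gao}. Second, if a real function is convex and continuous in $z$ on a compact interval and affine in $F$ on a convex set, then $\min_z$ and $\sup_F$ commute \citep{fan}.

\begin{proof}
Fix $x$ and let $Y=r-\xi^\top x$. By \eqref{eq:lip}, $D_x=\sup_{F\in\cP}\E_F|Y|$ is finite.

\emph{(a) The dual formula and part (i).} By definition,
\begin{equation}\label{eq:twopiece}
R^F_{\nu,u}(Y)=\inf_z\E_F\max_{k=1,2}\{\alpha_kY+\beta_kz\}.
\end{equation}
For $1/b<u<1$ we have $\beta_1>0>\beta_2$. The expectation in \eqref{eq:twopiece} differs from $\max_k\beta_kz$ by at most $D_x\max_k|\alpha_k|$. Hence $z$ may be restricted to a compact interval independent of $F$. The two standard results now give
\begin{equation}\label{eq:primal}
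\Lambda(x;\nu,u)=\sup_{F\in\cP}R^F_{\nu,u}(Y),\qquad V_\nu(x)+r=\sup_{F\in\cP}R^F_\nu(Y).
\end{equation}
The expectation in \eqref{eq:twopiece} is jointly convex in $(x,z)$. Partial minimization and suprema preserve convexity, and Lemma~\ref{lem:var} gives finiteness.

From now on $x$ is admissible. We use the notation of the previous proof with $\mathcal M=\cP$. Then $v=V(x)+r$, and with $q=v/\lambda$,
\[
G(F)=\lambda\bigl[m(F)-q+\kappa\E_F(Y-q)^+\bigr].
\]
For a coupling $(\xi,\hat\xi)$ of cost at most $\rho^p$, put $\hat Y=r-\hat\xi^\top x$ and $U=\E(Y-\hat Y)^+$.

\emph{(b) Two operations on laws.} On the event $\{Y>\hat Y\}$, replace $\xi$ by $\hat\xi$ with an independent probability $\theta\in[0,1]$. This \emph{retraction} does not increase the cost, so the new law is in $\cP$. It lowers $Y$ pointwise and lowers its mean by $\theta U$.

Next let $p=1$, let $F\in\cP$, and let $d$ be a recession direction with $\norm d\le1$. We claim that
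\begin{equation}\label{eq:escape}
0\le m(F)\le\bigl(\rho-W_1(F,\hat F)\bigr)d^\top x\quad\Longrightarrow\quad\kappa\E_F(Y-q)^+\le q.
\end{equation}
For $m(F)=0$ this is \eqref{eq:slice}. Otherwise $d^\top x>0$, and we translate a fraction $\theta$ of $F$ by $m(F)d/(\theta d^\top x)$. The added cost is at most $m(F)/d^\top x$, so the new law is in $\cP$. Its mean is zero, and \eqref{eq:slice} gives $(1-\theta)\kappa\E_F(Y-q)^+\le q$. Let $\theta\downarrow0$.

\emph{(c) Part (iii).} Let $x$ be regular and let $F\in\cP$ have $m=m(F)>0$. We show that $G(F)\le\lambda bm$.

If $U\ge m$, retraction with $\theta=m/U$ produces $Y'$ with mean zero and $\E|Y-Y'|=m$. The bound follows from \eqref{eq:slice}, since $\psi$ is $b$-Lipschitz.

If $U<m$, then $m(\hat F)\ge m-U>0$. Regularity therefore forces $p=1$ and supplies a direction $d$ for which \eqref{eq:escape} applies to $\hat F$. Since $\E_F(Y-q)^+\le\E_{\hat F}(Y-q)^++U$, we get $G(F)\le\lambda(m+\kappa U)\le\lambda bm$.

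Thus either no law has positive mean, and $\nu=-ab$ works, or $\nu^\star\le\lambda b$. In the latter case $\max\{\nu^\star,-ab\}$ works, because $R_\nu$ is the same for all $\nu\le-ab$.

\emph{(d) Part (ii).} By Theorem~\ref{thm:envelope} we may assume that $m\ge0$ on $\cP$. It suffices to show that
\begin{equation}\label{eq:usc}
F_j\in\cP,\ m(F_j)\to0\quad\Longrightarrow\quad\limsup_jG(F_j)\le0.
\end{equation}
Indeed, given $\eta>0$, there is then $\delta>0$ with $G\le\eta$ wherever $m\le\delta$. Since $G_{v+\eta}\le G-\eta$, we have $G_{v+\eta}\le\nu m$ on $\cP$ for $\nu=\sup_{\cP}|G|/\delta$. Now \eqref{eq:cert}, \eqref{eq:primal} and weak duality give $V(x)\le\inf_\nu V_\nu(x)\le V(x)+\eta$.

To prove \eqref{eq:usc}, choose couplings $\pi_j$ of $F_j$ and $\hat F$ of cost at most $\rho^p$. They are tight. Pass to a subsequence realizing the upper limit along which $\pi_j\to\pi$ weakly. The limit has cost $c\le\rho^p$, so its first marginal $F$ is in $\cP$. If $p>1$, uniform integrability gives $m(F)=0$ and $G(F_j)\to G(F)\le0$.

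Let $p=1$. Retraction with $\theta=1$ gives $m(F_j)-U_j\ge0$, so $U_j\to0$. In the inequality
\[
(Y-q)^+\le(\min\{Y,\hat Y\}-q)^++(Y-\hat Y)^+,
\]
the first term on the right is bounded and continuous. Hence
\begin{equation}\label{eq:tail}
\limsup_j\E_{F_j}(Y-q)^+\le\E_F(Y-q)^+.
\end{equation}
Let $d$ maximize $d^\top x$ over recession directions of norm at most one, and put $\sigma=d^\top x\ge0$. For $\sigma'>\sigma$, each function $Y+\sigma'\norm{\xi-\hat\xi_i}$ is bounded below on $\Xi$. Otherwise an unbounded sequence in $\Xi$ would, after normalization, have a limit point that is a unit recession direction $d'$ with $d'^\top x\ge\sigma'$. The portmanteau theorem therefore gives $m(F)+\sigma'c\le\sigma'\rho$. Letting $\sigma'\downarrow\sigma$ and using $W_1(F,\hat F)\le c$, we find that $F$ satisfies the hypothesis of \eqref{eq:escape}. Together with \eqref{eq:tail}, this proves \eqref{eq:usc}.

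The formula for $V^\star$ follows by separating the periods and interchanging infima.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lp}}
\begin{proof}
\emph{(a) The worst case at a fixed mean.} Put $L=-\xi^\top x$, $\bar L=-\hat\mu^\top x$ and $\varepsilon=\rho\dnorm x$. By \eqref{eq:lip}, every attainable mean loss has the form $\bar L+\delta$ with $|\delta|\le\varepsilon$. For each such $\delta$ we claim that
\begin{equation}\label{eq:stoploss}
\sup\{\E_F(L-q)^+:\ F\in\cP,\ \E_FL=\bar L+\delta\}=H(x,q)+\frac{\varepsilon+\delta}2.
\end{equation}
The upper bound follows from $y^+=(y+|y|)/2$ and \eqref{eq:lip}. The lower bound is trivial for $x=0$. Otherwise choose $d$ with $\norm d=1$ and $d^\top x=\dnorm x$, and let $t_\pm=(\varepsilon\pm\delta)/(2\dnorm x)$. Translate a fraction $\theta$ of $\hat F$ by $-t_+d/\theta$ and another fraction $\theta$ by $t_-d/\theta$. The cost is $t_++t_-=\rho$, the mean loss is $\bar L+\delta$, and
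\[
\E(L-q)^+\ge(1-2\theta)H(x,q)+\theta(\bar L-q)+(\varepsilon+\delta)/2.
\]
Letting $\theta\downarrow0$ proves \eqref{eq:stoploss}.

For $m\in\R$ let $q(m)$ be the unique solution of
\begin{equation}\label{eq:qm}
q=m+\kappa H(x,q)+\tfrac\kappa2(\varepsilon+m-\bar L).
\end{equation}
A law with mean loss $m$ has $e_\tau(L)\le q$ exactly when $m+\kappa\E(L-q)^+\le q$. By \eqref{eq:stoploss}, the supremum of the expectile at mean $m$ is therefore $q(m)$ whenever $|m-\bar L|\le\varepsilon$. This last step is the root argument of \citet[Theorem~1]{ym}.

\emph{(b) Two convex functions.} The function $am+\lambda q(m)$ increases on all of $\R$. For admissible $x$, its value at $m=\min\{\bar L+\varepsilon,-r\}$ is $V(x)$. Its values at $\bar L+\varepsilon$ and at $-r$ are $V_A(x)$ and $V_B(x)$. Hence $V=\min\{V_A,V_B\}$. The constraints defining $V_A$ and $V_B$ are jointly convex in $(x,q)$, which gives convexity.

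\emph{(c) The linear programs.} If $V_A(x)<V_B(x)$, then $\bar L+\varepsilon<-r$, so $\hat\mu^\top x\ge r$. This inequality in turn implies admissibility. It thus suffices to minimize $V_A$ subject to $\hat\mu^\top x\ge r$ and to minimize $V_B$ over $\cX\cap\mathcal A$. By (a), $x\in\cX$ is admissible exactly when $\hat\mu^\top x+\rho\dnorm x\ge r$, that is, when $(\hat\mu+\rho d_j)^\top x\ge r$ for some $j$. In each program, lowering $w$ and the $s_i$ to their lower bounds preserves feasibility and does not increase the objective. The programs therefore minimize $V_A$ and $V_B$ over the stated polytopes.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:approx}}
\begin{proof}
By \eqref{eq:lip}, $\E_F|Y|\le D$ for all $x\in\cX$ and $F\in\cP$. Hence $R^F_{\nu,u}$ is $D$-Lipschitz in $\nu$. Rounding the multiplier of Theorem~\ref{thm:main}(iii) to the nearest $\nu_l$ and using \eqref{eq:primal} gives the upper bound.

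For the lower bound, round $u\in(1/b,1)$ to a grid point $u'$ in the direction of the midpoint $u_J$. Then $|u-u'|\le1/(2J)$. Also, $u'$ is a convex combination of $u$ and an endpoint of $[1/b,1]$, with weight at most $1/J$ on the endpoint. By Lemma~\ref{lem:var}, $\Phi_u-\E_FY$ is concave with values in $[0,\kappa D]$, so $\Phi_{u'}\ge\Phi_u-\kappa D/J$. Since $|\nu_l|\le b$,
\[
R^F_{\nu_l,u}-R^F_{\nu_l,u'}\le\frac{bD}{2J}+\frac{\lambda\kappa D}{J}\le\frac{3bD}{2J}.
\]
Take suprema over $F$ and $u$, and use $V_{\nu_l}\ge V$.
\end{proof}

\subsection{Proofs of propositions in Section~\ref{sec:structure}}

\subsubsection{Proof of Proposition~\ref{prop:gap}}
\begin{proof}
(i) Here $H(x,q)=(-q)^+$, and \eqref{eq:qm} gives $q(-1)=-1/b$, $q(0)=\kappa/2$ and $q(1)=b$. Thus $V(1)=\lambda\kappa/2$. The penalized supremum is at least the average of its values at mean losses $1$ and $-1$, which is $\lambda(b-1/b)/2$.

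(ii) The ball contains every law on $\Xi$, and the loss $L$ ranges over $[-x_1,x_2]$. For each $q$, the convex increasing function $\psi(\cdot-q)$ lies below its increasing chord on this interval. Among laws with $\E L\le0$, the law on the two endpoints with mean zero therefore maximizes $\E\psi(L-q)$ for all $q$. It thus maximizes both the mean and the expectile. Its expectile $e$ solves $bx_1(x_2-e)=x_2(x_1+e)$, which gives \eqref{eq:box}. For $x_2=1-x_1$ the second derivative in $x_1$ is $-2\lambda\kappa b/(1+\kappa x_1)^3<0$. Hence a convex subset of the epigraph contains at most one point of the graph.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
We reduce from \textsc{Partition}, which is NP-complete \citep{karp}. It asks whether positive integers $A_1,\dots,A_K$ can be split into two groups of equal sum.

\emph{(a) A polytope that touches a hyperbola exactly for solvable instances.} Let $\mathcal C$ be the cone of vectors $y=(y_0,(y_j)_{1\le j\le K},(y_{ij})_{1\le i<j\le K})$ with
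\[
0\le y_j\le y_0,\qquad\max\{0,y_i+y_j-y_0\}\le y_{ij}\le y_0,\qquad2\sum_jA_jy_j=y_0\sum_jA_j.
\]
For a rational $\zeta\in(0,1)$ put $\epsilon=\zeta4^{-K-1}$ and define the linear forms
\begin{gather*}
S=\sum_j4^jy_j,\qquad Q=\sum_j16^jy_j+2\sum_{i<j}4^{i+j}y_{ij},\\
t=y_0+\epsilon S,\qquad g=y_0+2\epsilon S+\epsilon^2Q.
\end{gather*}
The base $\mathcal B=\{y\in\mathcal C:t=1\}$ is a nonempty polytope, as $y_j=y_0/2$ and $y_{ij}=0$ show. Every nonzero point of $\mathcal C$ is a positive multiple of a point of $\mathcal B$. On $\mathcal B$ we have $1-\zeta\le y_0\le1$, $0\le g\le3$ and $\norm y_1\le1+K^2$. We claim that
\begin{equation}\label{eq:gadget}
y_0g\ge1\text{ on }\mathcal B,\quad\text{with equality somewhere if and only if a partition exists.}
\end{equation}
We have $y_0g-t^2=\epsilon^2(y_0Q-S^2)$. To find its sign, rescale so that $y_0=1$. The number $y_iy_j-y_{ij}$ is at most $y_iy_j$ and at most $(1-y_i)(1-y_j)$. Averaging these bounds with weights $1-y_j$ and $y_j$ gives $y_iy_j-y_{ij}\le y_j(1-y_j)$. Therefore
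\[
Q-S^2=\sum_j16^jy_j(1-y_j)-2\sum_{i<j}4^{i+j}(y_iy_j-y_{ij})\ge\frac13\sum_j16^jy_j(1-y_j)\ge0.
\]
If $Q=S^2$, the $y_j$ are binary and define a partition. Conversely, a partition with $y_{ij}=y_iy_j$ gives $Q=S^2$. This proves \eqref{eq:gadget}.

\emph{(b) Part (ii).} Use the data of Proposition~\ref{prop:gap}(ii), with $\zeta=\frac12$ and $\theta=1/(3+4b+K^2)$. Let $\cX$ consist of the vectors $\theta(1+y_0,\,b(1+g),\,y)$ with $y\in\mathcal B$, completed by one nonnegative coordinate so that the weights sum to one. By \eqref{eq:box},
\[
V(x)=\lambda\kappa\theta\Bigl(1+\frac{y_0g-1}{2+y_0+g}\Bigr).
\]
By \eqref{eq:gadget} and compactness, $V^\star\le\lambda\kappa\theta$ if and only if a partition exists.

\emph{(c) The instance for part (i).} For $s\in[0,1]$ and $c\ge1$ put
\[
u(s)=\frac1{1+\kappa s},\qquad k_1(s)=a+\lambda u(s),\qquad k_2(s)=a+\lambda bu(s),\qquad\Gamma(c)=k_2(1/c).
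\]
Then $k_1\le1$ and $k_2$ is strictly decreasing. With $\chi=a+\lambda b$, the function $\Gamma(c)=(\chi c+a\kappa)/(c+\kappa)$ increases strictly from $\Gamma(1)=1$. By continuity we can fix a rational $c_0\in(1,2)$, depending only on $\tau$ and $\lambda$, such that $\Gamma_0=\Gamma(c_0)$ satisfies
\begin{equation}\label{eq:c0}
\Gamma(2)/\Gamma_0\le1+(\Gamma_0-1)/b.
\end{equation}
Put $\omega=2\chi+a\kappa$ and $\zeta=(2-c_0)\chi/\omega$, and define on $\mathcal C$ the linear forms
\[
c=\frac{\omega y_0-a\kappa t}{\chi},\qquad f=\frac{\omega y_0+(\lambda b-a)\kappa t-a\lambda b\kappa^2g/\omega}{\chi^2}.
\]
On $\mathcal B$ we have $c_0\le c\le2$ and $c/\Gamma(c)=(\omega y_0-a\kappa)(\omega y_0+\lambda b\kappa)/(\chi^2\omega y_0)$, so that
\begin{equation}\label{eq:touch}
\frac c{\Gamma(c)}-f=\frac{a\lambda b\kappa^2}{\omega\chi^2}\Bigl(g-\frac1{y_0}\Bigr)\ge0.
\end{equation}
Let $\mathcal Q=\{y\in\mathcal C:t\le1,\ f\ge0\}$. On $\mathcal Q$ we have $t\le c\le2t$ and $0\le f\le c/\Gamma_0$. With $\theta=1/(K^2+3)$, the vector
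\[
\iota(y)=\bigl(\theta f,\ \theta y,\ c-\theta f-\theta\norm y_1\bigr)
\]
is therefore nonnegative and has $\ell_1$ norm $c$. The map $\iota$ is linear and injective on $\mathcal Q$. Set
\[
\hat\xi_1=(0,-2,\dots,-2),\qquad\Xi=\hat\xi_1-\iota(\mathcal Q),\qquad\rho=1,\qquad r=-4.
\]
On $\Xi$ we have $\xi_1\ge-2\ge\xi_j\ge-4$ for $j\ge2$. The target is thus inactive, and $\mathbf e_1$ is optimal by monotonicity. Its loss is $\theta f$, so
\[
V^\star=\theta\max\{R^F(f):\ F\text{ on }\mathcal Q,\ \E_Fc\le1\}.
\]
The maximum is attained because the feasible set is weakly compact and $R^F(f)$ is weakly continuous. We show that it is at least one exactly when a partition exists.

\emph{(d) Solvable instances.} By \eqref{eq:gadget} and \eqref{eq:touch}, some $y\in\mathcal B$ has $f=c/\Gamma(c)>0$. Put mass $s=1/c$ at $y$ and the rest at $0$. Then $\E c=1$ and $R=s\,k_2(s)f(y)=1$.

\emph{(e) Unsolvable instances.} Now \eqref{eq:touch} is strict on $\mathcal B$. Let $F$ be feasible, and put $E=\{f>e^F_\tau(f)\}$, $s=F(E)$ and $B=\E[c\mathbf 1_E]\le1$. The expectile equation gives $e_\tau^F(f)=u(s)(\E f+\kappa\E[f\mathbf 1_E])$, so
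\[
R^F(f)=k_2(s)\E[f\mathbf 1_E]+k_1(s)\E[f\mathbf 1_{E^c}].
\]
If $B=0$, this is at most $1/\Gamma_0<1$. Otherwise the conditional mean of $y$ on $E$ is $t^\circ y^\circ$ with $y^\circ\in\mathcal B$ and $0<t^\circ\le1$. Put $\sigma=1/c(y^\circ)$. Then $B\le s/\sigma$ and $\Gamma_0\le k_2(\sigma)\le\Gamma(2)$. By linearity, $\E[f\mathbf 1_E]=Bf(y^\circ)/c(y^\circ)<B/k_2(\sigma)$. Hence
\begin{equation}\label{eq:twoblock}
R^F(f)<B\,\frac{k_2(s)}{k_2(\sigma)}+(1-B)\frac{k_1(s)}{\Gamma_0}.
\end{equation}
If $s\ge\sigma$, both ratios are at most one. If $s<\sigma$, the right side increases with $B$, so we may replace $B$ by $s/\sigma$. Because
\[
\sigma k_2(\sigma)-sk_2(s)=(\sigma-s)\bigl(a+\lambda bu(s)u(\sigma)\bigr),
\]
the right side then equals
\[
1-\Bigl(1-\frac s\sigma\Bigr)\Bigl[\frac{a+\lambda bu(s)u(\sigma)}{k_2(\sigma)}-\frac{k_1(s)}{\Gamma_0}\Bigr].
\]
The bracket is nonnegative, since $u(s)\ge1/b$, $k_1(s)\le1$ and \eqref{eq:c0} give
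\[
a+\lambda bu(s)u(\sigma)=k_1(s)+u(s)\bigl(k_2(\sigma)-1\bigr)\ge k_1(s)\Bigl(1+\frac{\Gamma_0-1}b\Bigr)\ge\frac{k_1(s)k_2(\sigma)}{\Gamma_0}.
\]
Thus the right side of \eqref{eq:twoblock} is at most one in both cases, and $R^F(f)<1$.

Consequently $V^\star\ge\theta$ if and only if a partition exists. In both reductions $y$ can be read off from the coordinates, so the polytopes have inequality descriptions computable in polynomial time.
\end{proof}

\end{document}
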